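# The Complexity of the Bundle Interior Proximal Method with Constant Stepsize for Non-Lipschitz Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle interior proximal method evaluates the objective only in the open orthant, so it can be run on continuous convex functions with infinite slopes on the boundary. We bound, from above and from below, its worst-case number of oracle calls for accuracy $\varepsilon$ on such functions. The dimension $p\ge2$ and the stepsize are fixed, a minimizer is assumed to exist, and the model is either the full cutting-plane model or the two-cut aggregate model. With the regularized entropy kernel, the number of calls is a tower of exponentials of height $\Theta(1/\varepsilon)$, even on Hölder functions of any exponent less than one. With the logarithmic-quadratic kernel, it is $\exp\Theta(1/\varepsilon)$ on continuous functions and polynomial on Hölder functions. On continuous functions, every kernel in the class for which the method was proposed needs at least exponentially many calls, while a steeper kernel needs only polynomially many.

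## 1. Introduction

We study the problem
$$(\mathrm P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^p_+,$$
where $f$ is convex and continuous on $\mathbb R^p_+$ and attains its minimum. Auslender, Teboulle and Ben-Tiba [2] analysed the proximal method based on the distance
$$d(y,x)=\sum_{j=1}^p x_j^2\,\varphi(y_j/x_j),\qquad \varphi(t)=\mu h(t)+\frac\nu2(t-1)^2. \tag{1}$$
The kernel $h$ keeps the iterates positive. It is taken in a class $\Phi_0$ that contains
$$h_1(t)=t\log t-t+1,\qquad h_2(t)=-\log t+t-1,\qquad h_3(t)=2(\sqrt t-1)^2 .$$
Van, Nguyen and Strodiot [12] turned this scheme into a bundle method and proved one convergence theorem for the whole class. Related bundle methods are due to Kiwiel [7] for Bregman distances and to Auslender and Teboulle [1] for the kernel $h_2$.

In [12] the objective is finite on a neighbourhood of $\mathbb R^p_+$, although the algorithm never leaves the open orthant $\mathbb R^p_{++}$. This excludes terms such as $-\sqrt{x_1}$ or $-\sqrt{x_1x_2}$. They may have no subgradient on the boundary, which is a good reason for choosing an interior method. We therefore ask whether the method works for such functions, at what cost, and whether the kernel matters.

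The efficiency estimates we know for proximal bundle methods do not answer this. Kiwiel's $O(\varepsilon^{-3})$ bound [8] and the later results of Díaz and Grimmer [5], Liang and Monteiro [9] and Liao and Zheng [10] use the Euclidean distance, and the function being approximated has subgradients that are bounded on bounded sets.

We fix $p\ge2$ and a constant stepsize, and we treat the two models proposed in [12]. The method still converges, and $O(1/\varepsilon)$ serious steps give accuracy $\varepsilon$. The total cost is governed by a scalar sequence. Let $e^{-L_k}$ be the $k$-th exact proximal iterate for minimizing $x$ on $\mathbb R_+$, starting from $1$. On continuous functions with prescribed bounds on their values and on a minimizer, we show that the worst-case number of oracle calls lies between
$$c\,\frac{L_{\lfloor c/\varepsilon\rfloor}}{\log L_{\lfloor c/\varepsilon\rfloor}}\qquad\text{and}\qquad \big(L_{\lceil C/\varepsilon\rceil}\big)^{C}.$$
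Analogous bounds in terms of $\log L_k$ hold on Hölder functions. Thus a fast approach to the boundary, as seen in the quadratic convergence on linear programs proved in [2], is what makes the bundle method slow. The cost is a tower of exponentials for $h_1$. On continuous functions it is at least exponential throughout $\Phi_0$, but polynomial for a suitable kernel outside $\Phi_0$.

The problems themselves are easy: in fixed dimension the ellipsoid method solves them with $O(\log(1/\varepsilon))$ calls [11]. The phenomenon also differs from the stagnation of Bregman methods near the boundary studied by Chen, Li and So [3]. There the exact proximal step stalls, whereas here the loss is due to null steps.

Section 2 collects the facts about kernels that we need. Section 3 recalls the algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 evaluates both for particular kernels.

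## 2. Kernels and Function Classes

As in [12], $\Phi$ is the set of closed proper strictly convex functions $h$ with $(0,\infty)\subseteq\operatorname{dom}h\subseteq[0,\infty)$ that are $C^2$ on $(0,\infty)$ and satisfy $h(1)=h'(1)=0$, $h''(1)>0$ and $h'(0^+)=-\infty$. The subclass $\Phi_0$ is defined by
$$h''(1)(1-1/t)\le h'(t)\le h''(1)(t-1)\qquad\forall t>0. \tag{2}$$
We use the larger class $\Phi_*$ of all $h\in\Phi$ that satisfy the right inequality in (2) and $h'(t)=h''(1)(t-1)+O((t-1)^2)$ as $t\to1$.

Throughout, $\varphi$ is given by (1) with $h\in\Phi_*$ and $\mu,\nu>0$, and $a=\varphi''(1)$. Then $\varphi'$ is a bijection from $(0,\infty)$ onto $\mathbb R$, and
$$\varphi'(t)\le a(t-1),\qquad \varphi'(t)-\varphi'(t')\ge\nu(t-t')\ \ (t\ge t'),\qquad |\varphi'(t)|\le C|t-1|\ \ (t\ge\tfrac12). \tag{3}$$
The first inequality of the next lemma is a variant of Lemma 3.4 of [2].

**Lemma 2.1.** *There is a constant $C$ such that, for $x,y>0$, $z\ge0$ and $u=x\varphi'(y/x)$,*
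$$u(z-y)\le\frac a2\big[(x-z)^2-(y-z)^2\big]+Cu(y-x), \tag{4}$$
$$u(z-y)-\frac\nu2(z-y)^2\le Cu(y-x). \tag{5}$$

**Proof.** Put $t=y/x$ and $r=a(y-x)-u\ge0$. We may assume $t\neq1$. Then
$$u(z-y)\le a(y-x)(z-y)+ry\le\frac a2\big[(x-z)^2-(y-z)^2\big]+ry .$$
The ratio
$$\frac{ry}{u(y-x)}=\frac{t\,[a(t-1)-\varphi'(t)]}{(t-1)\varphi'(t)}$$
is at most $1$ for $t\le1/2$ and at most $2a/\nu$ for $t\ge2$. In between, its numerator is $O((t-1)^2)$ and its denominator is at least $\nu(t-1)^2$. This proves (4).

If $t\ge1/2$, the left side of (5) is at most $u^2/(2\nu)$, and (3) applies. If $t<1/2$, it is at most $|u|y\le u(y-x)$. □

Fix a stepsize $\lambda>0$. The exact proximal step for minimizing $x$ on $\mathbb R_+$ is
$$T(x)=x\,(\varphi')^{-1}(-\lambda/x).$$
This map is continuous and increasing, and $0<T(x)<x$. Hence its iterates tend to $0$ from every starting point. We set
$$\delta_k=T^k(1),\qquad L_k=\log(1/\delta_k).$$
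The ratios $\delta_{k+1}/\delta_k$ decrease, so
$$L_k\ge kL_1,\qquad L_1>0. \tag{6}$$

Next fix $p\ge2$, $R\ge3$ and a nondecreasing function $M$ on $[1,\infty)$ with $M(r)\ge3r$. For $\alpha\in[0,1]$, let $\mathcal F_\alpha$ be the set of continuous convex functions $f:\mathbb R^p_+\to[0,\infty)$ that vanish at some $x^*\in[0,R]^p$ and satisfy
$$|f(x)-f(y)|\le M(r)\|x-y\|^\alpha\qquad\text{for } r\ge1\text{ and distinct }x,y\in[0,r]^p .$$
For $\alpha=0$ this only bounds the oscillation of $f$ on boxes. After subtraction of its minimum, every objective of (P) belongs to $\mathcal F_0$ for suitable $M$ and $R$.

## 3. The Bundle Method and Upper Bounds

At each trial point $y^i\in\mathbb R^p_{++}$, an oracle returns $f(y^i)$ and some $s^i\in\partial f(y^i)$. These data define the cut $\chi^i=f(y^i)+\langle s^i,\cdot-y^i\rangle$.

**Bundle Interior Proximal Method** [12]

Fix $\sigma\in(0,1)$. Put $x^0=y^0=(1,\dots,1)$, $\widehat f^1=\chi^0$, $k=0$ and $i=1$.

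*Step 1.* Find the minimizer $y^i\in\mathbb R^p_{++}$ of $\widehat f^i+\lambda^{-1}d(\cdot,x^k)$. Put
$$u^i_j=x^k_j\varphi'(y^i_j/x^k_j),\qquad \gamma^i=-u^i/\lambda\in\partial\widehat f^i(y^i),\qquad l^i=\widehat f^i(y^i)+\langle\gamma^i,\cdot-y^i\rangle .$$

*Step 2.* Call the oracle at $y^i$ and put $v_i=f(x^k)-\widehat f^i(y^i)$. If $f(x^k)-f(y^i)\ge\sigma v_i$, the step is *serious*: put $x^{k+1}=y^i$ and replace $k$ by $k+1$. Otherwise the step is *null*.

*Step 3.* Update the model by one of the following rules, fixed in advance:
$$(\mathrm{M1})\quad\widehat f^{i+1}=\max\{\chi^0,\dots,\chi^i\},\qquad\qquad(\mathrm{M2})\quad\widehat f^{i+1}=\max\{l^i,\chi^i\}.$$
Replace $i$ by $i+1$ and return to Step 1.

We call $x^k$ the *center*. All computations are exact, and all our results hold for both rules. Let $N(f,\varepsilon)$ be the first $i$ with $f(y^i)\le\varepsilon$. Let $N_\alpha(\varepsilon)$ be its supremum over $f\in\mathcal F_\alpha$ and over all oracles. The letters $c,C$ denote positive constants that depend only on $p,h,\mu,\nu,\lambda,\sigma,M,R,\alpha$ and may change from line to line.

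Under both rules, $\widehat f^{i+1}\ge l^i$, and $l^i$ is a convex combination of cuts. Let $x$ be the center used at iteration $i$ and let $m_i$ be the optimal value in Step 1. Since $l^i(x)\le f(x)$,
$$\lambda v_i\ge\sum_j u^i_j(y^i_j-x_j), \tag{7}$$
and every term of this sum is nonnegative. In particular $f(x^k)$ is nonincreasing. As in Lemma 3.2 of [12], strong convexity gives
$$l^i(y)+\lambda^{-1}d(y,x)\ge m_i+\frac\nu{2\lambda}\|y-y^i\|^2\qquad\forall y\in\mathbb R^p_{++}. \tag{8}$$
If step $i$ is null, it follows that
$$m_{i+1}-m_i\ge(\widehat f^{i+1}-l^i)(y^{i+1})+\frac\nu{2\lambda}\|y^{i+1}-y^i\|^2, \tag{9}$$
where both terms on the right are nonnegative.

**Proposition 3.1.** *Let $f\in\mathcal F_\alpha$. There are constants $C$ and $k_0$ such that*

1. *$f(x^k)\le C/k$ for every center with $k\ge1$;*
2. *$\|y^i\|$, $\|u^i\|$, $|m_i|$ and $|\widehat f^i(y^i)|$ are at most $C$, and $-C(y^i_j)^{\alpha-1}\le s^i_j\le C$;*
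3. *$y^i_j\ge\delta_{k+k_0}$ whenever $y^i$ is computed with the center $x^k$.*

**Proof.** (1) We follow the pattern of [4] and [12]. At a serious step $i$ from $x^k$, the inequality $l^i(x^*)\le0$ reads $\lambda f(x^k)\le\lambda v_i+\langle u^i,x^*-x^{k+1}\rangle$. By (4), (7) and the test in Step 2,
$$\lambda f(x^k)+\frac a2\|x^{k+1}-x^*\|^2\le\frac a2\|x^k-x^*\|^2+C\big[f(x^k)-f(x^{k+1})\big]. \tag{10}$$
Since $f(x^0)\le C$, summation gives $kf(x^k)\le C$ and $\|x^k\|\le C$.

(2) Let $y\in(0,B]^p$ with $B\ge1$, and let $s\in\partial f(y)$. Apply the subgradient inequality at the two points obtained by replacing $y_j$ with $0$ and with $y_j+1$. This gives
$$-M(B)\,y_j^{\alpha-1}\le s_j\le M(B+1). \tag{11}$$
In particular $\|s^0\|\le C$. Since $d(y,x)\ge\frac\nu2\|y-x\|^2$, we get $m_1\ge-C$. After a serious step $i$, (5) and (7) give
$$m_{i+1}\ge\inf_{y>0}\Big\{l^i(y)+\frac\nu{2\lambda}\|y-y^i\|^2\Big\}\ge\widehat f^i(y^i)-Cv_i\ge-C,$$
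because $\widehat f^i(y^i)\ge-v_i$ and $v_i\le f(x^0)/\sigma$. Together with (9), this shows that $-C\le m_i\le f(x^0)$ for all $i$.

Now (8) with $y=x$ bounds $\|y^i\|$, and (11) gives the estimates on $s^i$. By convex combination, $\gamma^i_j\le\Gamma$ for a constant $\Gamma\ge1$. Hence $-\lambda\Gamma\le u^i_j\le ay^i_j$. Finally $0\le d(y^i,x)\le\langle u^i,y^i-x\rangle\le C$, which bounds $\widehat f^i(y^i)$.

(3) The inequality $u^i_j\ge-\lambda\Gamma$ means that $y^i_j\ge\Gamma\,T(x^k_j/\Gamma)$. Choose $k_0\ge1$ with $\Gamma\delta_{k_0-1}\le1$. Induction on $k$ gives $x^k_j\ge\Gamma\delta_{k+k_0-1}$ and $y^i_j\ge\Gamma\delta_{k+k_0}$. □

The subgradients may thus be as large as an inverse power of $\delta_{k+k_0}$, so an estimate proportional to their squared norm would be far too weak for our purpose. We use instead a packing argument, as in the classical analysis of Kelley's method [6], on a grid that is refined near the boundary. The main difficulty is that rule (M2) forgets old cuts.

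Fix a small $\varepsilon>0$ and a center $x$ with $f(x)>\varepsilon$. Let $\mathcal N$ be the set of null iterations with this center. Write $\psi_j(z)=x_j\varphi'(z/x_j)$, so that $u^i_j=\psi_j(y^i_j)$ for $i\in\mathcal N$.

**Lemma 3.2.** *For $i\in\mathcal N$, we have $e_i:=f(y^i)-\widehat f^i(y^i)\ge\eta$, where $\eta=c\varepsilon^2$.*

**Proof.** Let $y=x+\tau(x^*-x)$ with $0<\tau\le1/2$. Then $y_j\ge x_j/2$, so $d(y,x)\le C\tau^2$ by (3). Hence $m_i\le f(x)-\tau\varepsilon+C\tau^2$. Taking $\tau$ to be a small multiple of $\varepsilon$ gives $v_i\ge f(x)-m_i\ge c\varepsilon^2$. At a null step, $e_i>(1-\sigma)v_i$. □

**Lemma 3.3.** *There are a constant $c_1>0$ and numbers $\kappa=c\eta\le1$ and $\Lambda=C/\eta$ with the following property. Let $0<\rho\le c_1\eta$, and let $i<i'$ in $\mathcal N$ satisfy*
$$m_{i'}-m_i\le\rho^2,\qquad\|u^{i'}-u^i\|_\infty\le\rho .$$
*Then there are an index $j$ and numbers $z,b>0$ such that*
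$$\kappa z^{1-\alpha}\le b\le C\rho,\qquad y^i_j\le z+\frac b4,\qquad y^{i'}_j\ge z+\frac{3b}4, \tag{12}$$
$$u^i_j-\psi_j(z)\le\Lambda b\,(u^{i'}_j-u^i_j). \tag{13}$$

**Proof.** The constant $c_1$ is chosen last, small enough for the inequalities below. We shall use the implication
$$|t|\le C\rho\ \text{ and }\ -s^n_jt\ge\frac\eta{4p}\quad\Longrightarrow\quad t\ge\kappa\,(y^n_j)^{1-\alpha}. \tag{14}$$
Indeed, the upper bound on $s^n_j$ excludes $t\le0$, and the lower bound then gives the conclusion.

*Rule (M1).* Put $\Delta=y^{i'}-y^i$. By (3), $\|\Delta\|_\infty\le\rho/\nu$. Since $\chi^i\le\widehat f^{i'}$ and $d(\cdot,x)$ is convex,
$$e_i+\langle s^i,\Delta\rangle\le\widehat f^{i'}(y^{i'})-\widehat f^i(y^i)\le\rho^2-\lambda^{-1}\langle u^i,\Delta\rangle\le C\rho .$$
So $-s^i_j\Delta_j\ge\eta/(2p)$ for some $j$. By (14), we can take $z=y^i_j$ and $b=\Delta_j$.

*Rule (M2).* For $i\le n<i'$, put $\Delta^n=y^{n+1}-y^n$ and $D^n=u^{n+1}-u^n$. We proceed in two steps.

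**a.** *At each iteration one coordinate rises, and no coordinate falls much in comparison.*

By (9), $\|\Delta^n\|\le C\rho$ and
$$e_n-\langle\gamma^n-s^n,\Delta^n\rangle=(\chi^n-l^n)(y^{n+1})\le\rho^2 .$$
Hence some index $j=j(n)$ satisfies $(\gamma^n_j-s^n_j)\Delta^n_j\ge\eta/(2p)$. Since $\gamma^n$ is bounded, (14) gives
$$\Delta^n_{j(n)}\ge\kappa\,\big(y^n_{j(n)}\big)^{1-\alpha}. \tag{15}$$
The vector $\gamma^{n+1}$ lies on the segment from $\gamma^n$ to $s^n$. So $D^n=\beta_n(\gamma^n-s^n)$ with $\beta_n\ge0$, and $D^n_{j(n)}\Delta^n_{j(n)}\ge\beta_n\eta/(2p)$. Every component of $\gamma^n-s^n$ is at least $-C$. Therefore
$$D^n_r\ge-C\beta_n\ge-\frac C\eta\,D^n_{j(n)}\Delta^n_{j(n)},\qquad r=1,\dots,p. \tag{16}$$

**b.** *One of these rises survives until iteration $i'$.*

For each index $r$ of the form $j(n)$, put
$$P_r=\sum_{n=i}^{i'-1}\max\{D^n_r,0\},\qquad b_r=\max\{\Delta^n_r:\ j(n)=r\}.$$
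Choose such an index $j$ maximizing $P_jb_j$, and put
$$b=b_j,\qquad U=u^{i'}_j-u^i_j,\qquad W=\sum_{n=i}^{i'-1}\max\{-D^n_j,0\}.$$
Summing (16) gives $W\le\frac12\Lambda bP_j$ for a suitable $\Lambda=C/\eta$. For small $c_1$ we have $\Lambda b\le1$. Since $P_j=W+U$, it follows that $P_j\le2U$, and so
$$W\le\Lambda bU\le\Lambda\rho b\le\nu b/4 .$$
By (3), the decreases of the $j$-th coordinate of the trial points between $i$ and $i'$ add up to at most $W/\nu\le b/4$. Let $n$ attain the maximum defining $b$, and put $z=y^n_j$. Then (12) follows from this bound and (15). Finally, $u^i_j-u^n_j\le W$ gives (13). □

**Proposition 3.4.** *Let $L\ge3$, and suppose that $y^i_j\ge e^{-L}$ for all $i\in\mathcal N$ and all $j$. Then, for small $\varepsilon$,*
$$|\mathcal N|\le\begin{cases}C\varepsilon^{-4p-4}L^p&\text{if }\alpha=0,\\ \varepsilon^{-C}(\log L)^p&\text{if }0<\alpha<1,\\ \varepsilon^{-C}&\text{if }\alpha=1.\end{cases}$$

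**Proof.** We give each $i\in\mathcal N$ a label and show that the labels are distinct. The label always contains $\lfloor m_i/\rho^2\rfloor$ and the integers $\lfloor u^i_j/\rho\rfloor$, $1\le j\le p$. This part takes at most $C\rho^{-p-2}$ values, and Lemma 3.3 applies to any $i<i'$ that share it.

(1) Let $\alpha=1$. If $\rho$ is a small multiple of $\eta$, the inequalities $\kappa\le b\le C\rho$ are impossible. So the labels are already distinct.

(2) Let $\alpha=0$ and $\rho=c_1\eta$. Add to the label the integers $\lfloor\log y^i_j/\log(1+\kappa/3)\rfloor$, each of which takes at most $CL/\kappa$ values. If $i<i'$ had the same label, (12) would give
$$\frac{y^{i'}_j}{y^i_j}\ge\frac{1+3\kappa/4}{1+\kappa/4}\ge1+\frac\kappa3 ,$$
a contradiction.

(3) Let $0<\alpha<1$ and $\rho=\varepsilon^{C_1}$, where $C_1$ is a large constant. Put $q=(1-\alpha/2)^{-1/2}$ and $\xi_n=\exp(-q^n)$ for $n\ge0$. For each $j$, add a fixed symbol to the label if $y^i_j>\xi_0$. If instead $\xi_{n+1}<y^i_j\le\xi_n$, add the pair
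$$\Big(n,\ \big\lfloor2q^{-n}\log\min\{1,\omega^i_j\}\big\rfloor\Big),\qquad\text{where }\ \omega^i_j=u^i_j-\psi_j(\xi_{n+2}).$$
Here $n\le C\log L$. The second entry is bounded, because $\omega^i_j\ge\nu(\xi_{n+1}-\xi_{n+2})\ge c\,\xi_{n+1}$. So there are at most $\varepsilon^{-C}(\log L)^p$ labels.

Suppose that $i<i'$ have the same label. Take $j,z,b$ from Lemma 3.3, and put $y=y^{i'}_j$ and $U=u^{i'}_j-u^i_j$. By (12), $z\le y\le z+b/4+\rho/\nu\le C\rho/\kappa$. For large $C_1$ and small $\varepsilon$, we thus have
$$y\le\xi_0,\qquad y^{\alpha/2}\le\tfrac34\kappa,\qquad\tfrac43\Lambda\sqrt y\le1 .$$
Using (12) again, we obtain $y\ge\frac34\kappa z^{1-\alpha}\ge z^{1-\alpha/2}$ and $\Lambda b\le\sqrt y$.

Let $(\xi_{n+1},\xi_n]$ be the interval containing both $y^i_j$ and $y$. Then $z\le y^{q^2}\le\xi_{n+2}$, and (13) yields
$$0<\omega^i_j\le u^i_j-\psi_j(z)\le\sqrt y\,U\le e^{-q^n/2}\,U .$$
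Hence $e^{q^n/2}\omega^i_j\le\omega^{i'}_j=\omega^i_j+U\le2\rho\le1$. The second entries of the two pairs therefore differ, a contradiction. □

**Theorem 3.5.** *Let $f\in\mathcal F_\alpha$. Either there is a last center and it minimizes $f$, or the centers converge to a minimizer. Moreover, for small $\varepsilon$ and $K=\lceil C/\varepsilon\rceil$,*
$$N_0(\varepsilon)\le C\varepsilon^{-4p-5}L_K^p,\qquad N_\alpha(\varepsilon)\le\varepsilon^{-C}(\log L_K)^p\quad(0<\alpha<1),\qquad N_1(\varepsilon)\le\varepsilon^{-C}.$$

**Proof.** By Proposition 3.1, at most $C/\varepsilon$ centers have $f(x^k)>\varepsilon$, and the coordinates of their trial points are at least $e^{-L_K}$. By Proposition 3.4, a center of value at most $\varepsilon$ is reached within the stated number of iterations.

Since $\varepsilon$ is arbitrary, a last center must be a minimizer. If there are infinitely many centers, they have a limit point $\bar x$, and $f(\bar x)=0$ by continuity. Inequality (10) also holds with $\bar x$ in place of $x^*$, and its last term is summable. Hence $x^k\to\bar x$. □

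## 4. Lower Bounds

The hard functions depend on two variables. On a linear piece, about $1/\varepsilon$ serious steps push the second coordinate very close to zero. The method then meets a piece containing $-y_2^{\alpha}$. Its cuts are almost vertical, and the trial points leave the boundary about as slowly as Newton's method leaves a singularity. We repeat this pattern at infinitely many scales.

For $n\ge1$, put
$$\theta=\frac\sigma8,\qquad w_n=2^{-n},\qquad t_1=\frac{15}{16},\qquad\tau_n=t_n+w_n,\qquad t_{n+1}=t_n+2w_n .$$
Then $t_n\to t_\infty<3$. Choose exponents $\alpha_n\in(0,1)$ and slopes $g_n>0$ with
$$g_1\le\frac13,\qquad g_n\le\frac{\nu w_n}{16\lambda},\qquad g_{n+1}\le\frac{\theta g_n}{16}. \tag{17}$$
Let $G$ be the continuous convex function on $\mathbb R_+$ that vanishes on $[t_\infty,\infty)$ and has slope $-g_1$ on $[0,t_1]$, slope $-g_n$ on $[t_n,\tau_n]$ and slope $-\theta g_n$ on $[\tau_n,t_{n+1}]$. Note that $0\le G\le1$. Define the *pieces of index $n$* by
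$$A_n(y)=y_2+G(\tau_n)-g_n(y_1-\tau_n),\qquad B_n(y)=y_2+G(\tau_n)-\theta g_n(y_1-\tau_n)-y_2^{\alpha_n},$$
and let
$$f(y)=\sup\{y_2,\ A_1(y),\ B_1(y),\ A_2(y),\ B_2(y),\dots\}. \tag{18}$$

The pieces of index $n$ exceed $y_2$ by at most $G(\tau_n)+3g_n$, which tends to $0$. So the supremum is attained, and $f$ is convex and continuous. We let the oracle return the gradient of a term that attains the supremum.

Since $y_2\le f(y)\le y_2+G(y_1)$, the function $f$ belongs to $\mathcal F_0$, already for $M(r)=3r$ and $R=3$. We use Proposition 3.1 for that class, so its constants do not depend on the sequences $(g_n)$ and $(\alpha_n)$. If all $\alpha_n$ equal $\alpha$, every term in (18) has Hölder constant at most $2r^{1-\alpha}+1$ on $[0,r]^p$, and hence $f\in\mathcal F_\alpha$.

Put $\varepsilon_n=\theta g_nw_n/4$. Then $G(t_{n+1})\le2w_ng_{n+1}\le\varepsilon_n/2$ and $G(\tau_n)=4\varepsilon_n+G(t_{n+1})$. We need three properties.

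- **(P1)** If $y_1>t_n$, all pieces of index less than $n$ are strictly below $A_n$ at $y$.
- **(P2)** If $y_1<\tau_n$, then $y_2$, $B_n$ and all pieces of index greater than $n$ are strictly below $A_n$ at $y$, and $f(y)>4\varepsilon_n$.
- **(P3)** If $t_n<y_1\le\tau_n+w_n/2$ and $y_2^{\alpha_n}<\varepsilon_n$, then only $A_n$ or $B_n$ can attain (18), and $f(y)>\varepsilon_n$.

The first two follow by comparing slopes in $y_1$. In the situation of (P3), we have $B_n(y)>y_2+G(t_{n+1})+\varepsilon_n$, while the pieces of higher index are at most $y_2+G(t_{n+1})+2w_ng_{n+1}$. Together with (P1), this proves (P3).

**Proposition 4.1.** *There are constants $c_0>0$, $C_0\ge1$ and $k_*$, depending only on $p,h,\mu,\nu,\lambda,\sigma$, such that the function (18) satisfies, for every $n$ and every integer $K$ with $k_*\le K\le c_04^{-n}/\varepsilon_n$,*
$$N(f,\varepsilon_n)\ge\frac{\log(L_K/Z_n)}{2\,|\log(1-\alpha_n)|},\qquad\text{where }\ Z_n=\frac{C_0}{\alpha_n(1-\alpha_n)}\log\frac1{\alpha_n\varepsilon_n}. \tag{19}$$

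**Proof.** All cuts have nonpositive slope in $y_1$. By (3), an iteration with center $x$ therefore satisfies $0\le y^i_1-x_1\le\lambda|\gamma^i_1|/\nu$. In particular,
$$|\gamma^i_1|\le g_n\quad\Longrightarrow\quad0\le y^i_1-x_1\le\lambda g_n/\nu\le w_n/16 . \tag{20}$$
On the strip $S_n=\{t_n<y_1<\tau_n\}$, only $A_n$ attains (18). We use the following consequence.

**(O)** If $i$ is the first iteration with center $x$, and $x,y^i\in S_n$, then $l^i=A_n$, the step is serious, and $y^i_2=T(x_2)$.

Indeed, the model contains the cut at $x$, so $A_n\le\widehat f^i\le f=A_n$ near $y^i$.

Let $k_n$ be the first $k$ with $x^k_1>t_n$. It exists by Theorem 3.5 and (P2).

**a.** *All trial points up to and including $x^{k_n}$ have $y_1\le t_n+w_n/8$, and all later iterations have $|\gamma^i_1|\le g_n$.*

For $n=1$ this is clear, since $k_1=0$. Suppose it holds for $n-1$. Then $k_n>k_{n-1}$, and (20) for $n-1$ gives the first assertion for $n$. It also places the first trial point computed from $x^{k_n}$ in $S_n$. By (O), the aggregate $l^i$ of that iteration is $A_n$.

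From then on all trial points have $y_1>t_n$. By (P1), no new cut comes from a piece of index less than $n$. Under (M2), the old cuts of this kind have disappeared from the model. Under (M1), they lie strictly below the cut $A_n$ at the trial points and are never active. This proves the second assertion.

**b.** *The method approaches the boundary.*

Starting from $x^{k_n}$, (20) and (O) apply as long as the center has $x_1\le t_n+w_n/2$. Let $i_0$ be the iteration that produces the first center beyond this value. Then $y^{i_0}\in S_n$ and $l^{i_0}=A_n$. The number of times $T$ has been applied to $x^{k_n}_2$ is at least
$$\frac{3\nu w_n}{8\lambda g_n}=\frac{2c_04^{-n}}{\varepsilon_n}\ge K+k_*,\qquad\text{where }c_0=\frac{3\nu\theta}{64\lambda}.$$
Since $x^{k_n}_2\le C$, we choose $k_*\ge1$ with $T^{k_*}(C)\le1$ and obtain $y^{i_0}_2\le\delta_K$. By (P2), all trial points up to $y^{i_0}$ have value greater than $\varepsilon_n$, and their cuts come from $A_n$ or from pieces of lower index.

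**c.** *The method leaves the boundary slowly.*

Write $\alpha=\alpha_n$ and $Z=Z_n$. For a large constant $C_2\ge1+a/\nu$, define
$$Y_0=\delta_K,\qquad Y_{r+1}=(C_2/\alpha)\,Y_r^{1-\alpha}.$$
Since $\varepsilon_n\le1/4$, we can then choose $C_0$ so large that
$$\log(C_2/\alpha)\le\alpha(1-\alpha)Z \tag{21}$$
and that every positive $Y\le e^{-Z}$ satisfies
$$Y^\alpha<\varepsilon_n,\qquad\alpha Y^{\alpha-1}\ge4,\qquad aY\le\lambda. \tag{22}$$
We claim that if $Y_0,\dots,Y_r\le e^{-Z}$, then
$$y^{i_0+r}_2\le Y_r,\qquad y^{i_0+r}_1\le\tau_n+w_n/2. \tag{23}$$

This holds for $r=0$. Assume it up to $r-1$. Put $i=i_0+r$ and $Y=Y_{r-1}$, and let $x$ be the center at iteration $i$. Since $Y_0\le\dots\le Y_{r-1}$, the points $y^{i_0},\dots,y^{i-1}$, which include $x$, have second coordinate at most $Y$. By (P3), their cuts are $A_n$ or tangents to $B_n$. By parts a and b, each of $l^{i_0},\dots,l^i$ is a convex combination of these cuts.

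*Second coordinate.* By (22), each of these tangents to $B_n$ is bounded above on $\mathbb R^p_+$ by $1-\frac12\alpha Y^{\alpha-1}y_2$. If one of them is active in $\widehat f^i$ at $y^i$, then $\widehat f^i(y^i)\ge-C$ gives
$$y^i_2\le2(1+C)\,Y^{1-\alpha}/\alpha\le Y_r,$$
provided $C_2\ge2(1+C)$. Otherwise $\gamma^i$ is a convex combination of $\nabla A_n$ and $\gamma^{i-1}$. Then $u^i_2\le\max\{0,u^{i-1}_2\}\le aY$, and (3) gives $y^i_2\le x_2+aY/\nu\le Y_r$.

*First coordinate.* Consider an iteration $i'$ with $i_0<i'<i$, and let $\pi$ be the total weight of the tangents to $B_n$ in $l^{i'}$. By (3) and (22),
$$-1\le-aY/\lambda\le\gamma^{i'}_2\le1-4\pi .$$
So $\pi\le1/2$ and $-\gamma^{i'}_1\ge g_n/2$. By (7), if this step is serious and advances the first coordinate by $\Delta$, it decreases $f$ by at least $\sigma g_n\Delta/2$.

Suppose that $x_1>\tau_n$. The first center beyond $\tau_n$ had first coordinate at most $\tau_n+w_n/16$ and value at most $Y+G(\tau_n)\le6\varepsilon_n$. Since $f\ge0$, the centers have advanced since then by at most $12\varepsilon_n/(\sigma g_n)=3w_n/8$. Thus in all cases $x_1\le\tau_n+7w_n/16$, and (20) completes the proof of (23).

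**d.** *Counting the iterations.*

Put $z_r=\log(1/Y_r)$, so that $z_0=L_K$. As long as $z_r\ge Z$, (21) gives
$$z_{r+1}=(1-\alpha)z_r-\log(C_2/\alpha)\ge(1-\alpha)^2z_r .$$
Hence (23) holds for every integer $r\ge0$ with $(1-\alpha)^{2r}L_K\ge Z$. For these $r$, (P3) gives $f(y^{i_0+r})>\varepsilon_n$. Together with part b, this proves (19). □

**Theorem 4.2.** *Let $0\le\alpha<1$. Put $E(L)=L/\log L$ if $\alpha=0$, and $E(L)=\log L$ otherwise.*

1. *For all small $\varepsilon$, we have $N_\alpha(\varepsilon)\ge c\,E(L_K)$ with $K=\lfloor c/\varepsilon\rfloor$.*
2. *There are a single function $f\in\mathcal F_\alpha$, an oracle for it and a sequence $\varepsilon_n\to0$ such that $N(f,\varepsilon_n)\ge c\,E(L_{K_n})$ with $K_n=\lfloor1/(\varepsilon_n\log(1/\varepsilon_n))\rfloor$.*

**Proof.** For (1), take $n=1$, $g_1=8\varepsilon/\theta$ and $K=\lfloor c_0/(4\varepsilon)\rfloor$, with any further slopes satisfying (17). Then $\varepsilon_1=\varepsilon$. For (2), choose the $g_n$ successively so small that (17) holds and $\log(1/\varepsilon_n)\ge4^n/c_0$, and take $K=K_n$.

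In both cases we may take $\varepsilon_n$ small enough for Proposition 4.1 to apply. By (6), we may also assume that $L=L_K$ is large and that $\log(1/\varepsilon_n)\le2\log L$.

If $\alpha>0$, take all exponents equal to $\alpha$. Then $Z_n\le C\log L$, and (19) gives $N(f,\varepsilon_n)\ge c\log L$.

If $\alpha=0$, take $\alpha_n=18C_0(\log L)/L$, which lies in $[1/L,1/2]$. In case (1) the other exponents are arbitrary. Then $Z_n\le L/3$ and $|\log(1-\alpha_n)|\le2\alpha_n$. So (19) gives $N(f,\varepsilon_n)\ge1/(4\alpha_n)\ge cL/\log L$. □

By (6), the bound on $N_0(\varepsilon)$ in Theorem 3.5 is at most $(L_{\lceil C/\varepsilon\rceil})^C$. This gives the two-sided estimate stated in the introduction. The two theorems also identify the kernels of polynomial complexity.

**Corollary 4.3.** *Let $h\in\Phi_*$. Then $N_0(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $L_k$ is polynomially bounded in $k$. For $0<\alpha<1$, $N_\alpha(\varepsilon)$ is polynomially bounded if and only if $\log L_k$ is.*

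## 5. Particular Kernels

Besides $h_1,h_2,h_3$, we consider
$$h_4(t)=e^{1/t-1}+t-2\qquad(t>0).$$
Its second derivative $(2t^{-3}+t^{-4})e^{1/t-1}$ is positive and decreasing, so $h_4'$ is concave and $h_4\in\Phi_*$. It violates the left inequality in (2). We write $\log^*N$ for the number of times the logarithm must be applied to $N$ to obtain a number at most $1$.

**Theorem 5.1.** *Fix $p\ge2$, $\lambda,\mu,\nu>0$, $\sigma\in(0,1)$ and one of the rules (M1), (M2). As $\varepsilon\to0$, the following hold.*

1. *For every $h\in\Phi_0$, $N_0(\varepsilon)\ge e^{c/\varepsilon}$.*
2. *For $h_1$ and every $\alpha\in[0,1)$, $\log^*N_\alpha(\varepsilon)=\Theta(1/\varepsilon)$.*
3. *For $h_2$ and $h_3$, $\log N_0(\varepsilon)=\Theta(1/\varepsilon)$, and $N_\alpha(\varepsilon)\le\varepsilon^{-C}$ for each $\alpha\in(0,1]$.*
4. *For $h_4$, $N_\alpha(\varepsilon)\le\varepsilon^{-C}$ for each $\alpha\in[0,1]$.*

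**Proof.** By Theorems 3.5 and 4.2, it suffices to estimate $L_k$. The ratios $r_k=\delta_{k+1}/\delta_k$ tend to $0$ and satisfy
$$-\varphi'(r_k)=\lambda e^{L_k},\qquad L_{k+1}=L_k+\log(1/r_k).$$

(1) By (2), $-\varphi'(t)\le a/t$. So $L_{k+1}\ge2L_k-C$. Since $L_k\to\infty$, we get $L_k\ge c\,2^k$ for $k\ge1$.

(2) Here $-\varphi'(t)=\mu\log(1/t)+\nu(1-t)$, so $L_{k+1}=L_k+(\lambda/\mu)e^{L_k}+O(1)$. For large $k$, this gives $L_{k+1}/2\ge\exp(L_k/2)$ and $2L_{k+1}\le\exp(2L_k)$. Hence $\log^*L_k=k+O(1)$.

(3) As $t\to0$, we have $-\varphi'(t)\sim\mu/t$ for $h_2$ and $-\varphi'(t)\sim2\mu/\sqrt t$ for $h_3$. So $L_{k+1}=2L_k+O(1)$ in the first case and $L_{k+1}=3L_k+O(1)$ in the second. Hence $L_k=\Theta(2^k)$ and $L_k=\Theta(3^k)$, respectively.

(4) For $t\le1$ we have $-\varphi'(t)\ge\mu(e^{1/t-1}-1)$, so $1/r_k\le L_k+C$. Thus $L_k\le k\log(L_k+C)$, which gives $L_k=O(k\log k)$. □

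| Kernel | Lipschitz ($\alpha=1$) | Hölder ($0<\alpha<1$) | Continuous ($\alpha=0$) |
|---|---|---|---|
| $h_1$ | polynomial | tower of height $\Theta(1/\varepsilon)$ | tower of height $\Theta(1/\varepsilon)$ |
| $h_2$, $h_3$ | polynomial | polynomial | $\exp\Theta(1/\varepsilon)$ |
| $h_4$ | polynomial | polynomial | polynomial |

Table 5.1: Worst-case number of oracle calls for fixed dimension and constant stepsize.

In every entry of the table, the number of serious steps is $O(1/\varepsilon)$. The lower bounds hold in particular under the condition $\nu\ge\mu h''(1)$ of [12], and keeping all the cuts does not remove them. The degrees of our polynomial bounds grow with $p$, and we have not tried to optimize them. Variable stepsizes and other rules for managing the bundle are not covered.
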